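# Fair Reinforcement Learning Against All Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile fairness asks for one policy that every agent ranks above as large a fraction of all policies as possible. In a large MDP this fraction can be exponentially close to one, so sampling cannot measure it. Existing algorithms therefore either read the whole transition table or rank policies only against mixtures of the $n$ agents' favorites. We show that the comparison with all policies can be kept, using $n+O(\epsilon^{-2}\log n)$ calls to an approximate policy optimizer. Our algorithm gives each agent, up to $\epsilon$, the return guaranteed by the exact max-quantile rule. It applies to general MDPs when the alternatives are all mixtures of deterministic policies. It also computes the original occupancy-polytope rule in tree-structured MDPs with many final actions, including those of language models. The main tool is a formula identifying quantiles, however extreme, with optimal returns in a KL trust region. Finally, we prove that without the tree structure the original rule can require a number of calls linear in the number of states.

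## 1 Introduction

An AI system that serves many people must act on conflicting preferences. Each person's reward function is determined only up to a positive affine transformation, so adding rewards together requires an arbitrary choice of scale. Social choice theory avoids this choice by working with rankings.

Alamdari et al. (2024) brought rankings to reinforcement learning. An agent scores a policy by the fraction of the occupancy polytope that it beats, and the max-quantile rule maximizes the lowest score. Their algorithm needs an explicit description of the MDP.

Korkmaz (2026) asked for an algorithm that uses policy optimization as a black box, and identified a serious obstacle. Almost all policies may be useless, so the quantiles that matter can be exponentially close to one. That work obtains an algorithm with $O(n)$ oracle calls by replacing the set of all policies with the convex hull of $n$ individually optimal ones. This smaller benchmark omits every compromise that is not a lottery over favorites. It is also not determined by approximate optimization, since two policies that are nearly optimal for one agent may treat the others very differently. This leaves the following question.

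*Can an oracle-efficient algorithm be quantile fair with respect to all policies?*

**Our Results.** We show that it can, at essentially the same cost in oracle calls.

**Theorem 1.1** (Informal). *With $n+O(\epsilon^{-2}\log n)$ calls to an approximate policy optimization oracle, one can give every agent, up to $\epsilon$, its return at the exact maximum quantile. This holds for two reference distributions:*

1. *in any MDP that is not very small, the uniform distribution on all mixtures of deterministic policies;*
2. *in tree-structured MDPs with many final actions, the uniform distribution on the full occupancy polytope.*

Part 2 is the rule of Alamdari et al. without modification. It covers MDPs whose state is the history of a conversation. The number of rollouts is polynomial in $1/\epsilon$ for part 1 and for single-round conversations. With many rounds it is polynomial in the episode length for each fixed $\epsilon$. The tree structure in part 2 cannot be dropped.

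**Theorem 1.2** (Informal). *In general MDPs, quantile fairness over the occupancy polytope requires $\Omega(|\mathcal S|)$ oracle calls, even with two agents, two time steps and constant error.*

**Technical Overview.** We never sample a good policy by chance. Section 4 shows that, in a tree with $N$ leaves, the return at quantile $1-e^{-\kappa N}$ is approximately the best return within KL distance $\kappa$ of random play. In the relevant direction of the divergence, moving half of the probability onto *any* policy costs at most $\log 2$. Hence rare good behavior matters only through optimal values, which the oracle supplies, while common behavior can be sampled.

Section 5 turns this into an estimator. With many rounds, we use a martingale dual whose constraints on rare histories are replaced by optimal values along typical histories. One run of multiplicative weights then finds the fair policy. For the lower bound in Section 6, we make the volume concentrate around the solution of a hidden linear system.

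## 2 Related Work

Quantile fairness originates in fair division (Babichenko et al., 2024). The closest works to ours are Alamdari et al. (2024) and Korkmaz (2026). From the latter we take the oracle model and the use of multiplicative weights (Freund & Schapire, 1997) to meet quantile thresholds.

For a single simplex, the link between tail volumes and reverse KL divergence is known from Dirichlet large deviations (Ganesh & O'Connell, 1999; Belomestny et al., 2023). Its one-dimensional dual appears in Honda & Takemura (2010). Our Lemma A.1 is a tilted version of the volume estimates of Barvinok & Hartigan (2010) and Barvinok & Rudelson (2021). Its error grows with the number of constraints, so a further argument is needed to cover all quantiles of a tree.

Martingale duality for control was developed by Rogers (2007) and Brown et al. (2010). Evaluating gradient iterates recursively, only where they are needed, is due to Cetin et al. (2025) and Zhang & Jaillet (2025). Our contribution there is a reduction, using the oracle, to a dual whose Lipschitz constant and radius are independent of the tree. The lower bound builds on the Gaussian conditioning method of Braverman et al. (2020).

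## 3 Preliminaries

**Multi-objective MDPs.** An MOMDP is a finite discounted MDP with states $\mathcal S$, actions $\mathcal A$, and rewards $R_1,\dots,R_n$ in $[0,1]$, where $n\ge2$. The normalized return $J_i(\pi)\in[0,1]$ is linear on the occupancy polytope $\mathcal O$, whose vertices come from deterministic policies. A rollout stopped at a geometric time gives an unbiased estimate in $[0,1]$ of every $J_i(\pi)$. Let $M_i=\max_\pi J_i(\pi)$. An *oracle of accuracy $\delta$* takes a convex combination of the $R_i$ and returns a $\delta$-optimal policy.

**Definition 3.1.** Let $F_i$ be the distribution function of $J_i$ under a reference distribution on policies. A policy is *$q$-quantile fair* if $J_i(\pi)\ge F_i^{-1}(q)$ for all $i$. Let $q^*$ be the largest attainable $q$. A mixed policy $\mu$ is *max-quantile fair up to $\epsilon$* if
$$J_i(\mu)\ge F_i^{-1}(q^*)-\epsilon\qquad\text{for all } i.$$

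As in the analysis of Korkmaz (2026), we allow an additive error in returns. We allow no error in $q^*$. Our references are uniform on polytopes, so $q^*\ge1/e$ by Grünbaum's inequality (Alamdari et al., 2024, Theorem 2).

**Definition 3.2** (Tree MOMDP). A *tree MOMDP with $H$ rounds* is a finite rooted tree whose leaves have depth $2H$. At a non-leaf node $h$ of even depth, chance picks child $h'$ with probability $p(h'\mid h)>0$. At odd depth the policy picks. Leaves carry rewards in $[0,1]$, and $J_i$ is the expected leaf reward. The *width* $A$ is the least number of children of a last decision node.

Write $P_\pi(h)$ for the probability of reaching $h$. The occupancy polytope is affinely equivalent to the set of leaf distributions $P_\pi$. Treating a token-by-token response as one decision leaves this set unchanged. Thus a language model answering a random prompt has $H=1$, and its width is exponential in the response length.

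Let $N_h$ count the leaves below $h$, and let $N$ count all leaves. Let $u$ be the uniform distribution on leaves, so that $u(h)=N_h/N$. Let $\pi_0(h'\mid h)=N_{h'}/N_h$ and $P_0=P_{\pi_0}$. In a regular tree, $\pi_0$ is uniformly random play.

**Access to trees.** We assume that the oracle's policy is $\delta$-optimal from every node. A simulator can sample a child of any node under $p$ or $u$, report its conditional probability under both, and report leaf rewards.

## 4 Quantiles as Trust Regions

Fix a tree MOMDP and one agent, whose index we omit.

**Definition 4.1.** The *divergence* of a policy is
$$D(\pi)=\mathbb E_{\ell\sim u}\log\frac{P_0(\ell)}{P_\pi(\ell)}=\sum_{h\text{ decision}}u(h)\,\mathrm{KL}\big(\pi_0(\cdot\mid h)\,\|\,\pi(\cdot\mid h)\big).$$
For $\tau,\kappa>0$, put
$$W(\tau)=\max_\pi\{J(\pi)-\tau D(\pi)\},\qquad v(\kappa)=\inf_{\tau>0}\{W(\tau)+\tau\kappa\}.$$

Since $D$ is convex in $P_\pi$ and $D(\pi_0)=0$, Lagrange duality gives $v(\kappa)=\max\{J(\pi):D(\pi)\le\kappa\}$. When $u=P_0$, this is a trust region of the kind used by Schulman et al. (2015).

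**Theorem 4.2** (Quantile formula). *There is an absolute constant $C_0$ with the following property. If $A\ge C_0(H/\epsilon)^3$ and the reference is uniform on $\mathcal O$, then*
$$\big|F^{-1}(1-e^{-\kappa N})-v(\kappa)\big|\le\epsilon\qquad\text{whenever }1-e^{-\kappa N}\ge 1/e.$$

The proof is in Appendix A. We also record two facts about $W$. First, playing $\pi_0$ with probability $\delta$ and an optimal policy otherwise has divergence at most $\log(1/\delta)$. Hence
$$0\le M-W(\tau)\le2\delta\qquad\text{for }\tau\le\delta^2.\tag{1}$$

Second, decisions with a large penalty can be frozen. A subscript $h$ denotes a quantity defined in the subtree of $h$. The local penalty is $\tau_h=\tau u(h)/P_0(h)$. A *cut* is a set of nodes meeting every root-to-leaf path exactly once.

**Lemma 4.3.** *If $\tau_h\ge K$ at every decision node strictly above a cut $\mathcal C$, then*
$$0\le W(\tau)-\sum_{h\in\mathcal C}P_0(h)W_h(\tau_h)\le\frac1{8K}.$$

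*Proof.* For the lower bound, play $\pi_0$ above the cut. For the upper bound, let $\Delta$ be the total variation distance between $P_\pi$ and $P_0$ on $\mathcal C$. Then $J(\pi)\le\Delta+\sum_{\mathcal C}P_0(h)J_h(\pi)$. The chain rule and Pinsker's inequality give
$$\tau D(\pi)\ge2K\Delta^2+\sum_{\mathcal C}P_0(h)\tau_hD_h(\pi).$$
Subtract, and use $\Delta-2K\Delta^2\le1/(8K)$. ∎

## 5 An Oracle-Efficient Algorithm for Fairness Against All Policies

### 5.1 Estimating extreme quantiles

By Theorem 4.2, it suffices to estimate $W$. We begin with one decision.

**Lemma 5.1.** *Let $h$ be a last decision node, and suppose that $M_h$ is known to within $\delta$. For any $\tau$, one can estimate $W_h(\tau)$ with expected error $O(\delta)$ from $\mathrm{poly}(1/\delta)$ samples. This holds even if leaf rewards are available only through independent unbiased estimates in $[0,1]$.*

Recursing over the rounds would cost exponentially many samples in $H$. The next theorem avoids this.

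**Theorem 5.2.** *Suppose we are given a policy that is $\mathrm{poly}(\epsilon)$-optimal from every node. For any $\tau$, one can estimate $W(\tau)$ with expected error $O(\epsilon)$ using $(H/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ simulator calls and operations. For $H=1$ the cost is $\mathrm{poly}(1/\epsilon)$.*

Both proofs are in Appendix B.

To estimate the whole curve $v$, let $\Gamma\ge\max_hP_0(h)/u(h)$. One can always take $\Gamma=N$. Let $\mathcal G$ consist of the numbers $\delta^2(1+\delta)^j$, $j\ge0$, up to the first one exceeding $\Gamma/\delta$. Using estimates clipped to $[0,1]$, define the nondecreasing function
$$\hat v(\kappa)=\min\Big\{\hat M,\ \min_{\tau\in\mathcal G}\big(\hat W(\tau)+\tau\kappa\big)\Big\},\qquad\kappa\in[0,\infty].\tag{2}$$

### 5.2 Computing the fair policy

**Algorithm 1** Max-quantile fairness against all policies

1. Set $\eta=\epsilon/7$, $T=\lceil\eta^{-2}\log n\rceil$ and $w_i=1/n$.
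2. Call the oracle once for each $R_i$. Construct $\hat v_i$ by (2), with $\delta$ a small constant multiple of $\epsilon$.
3. For $t=1,\dots,T$:
   - Call the oracle on $\sum_iw_iR_i$ to get $\pi_t$.
   - Estimate each $J_i(\pi_t)$ by $\hat J_{it}$, to within $\eta$.
   - Let $\kappa_t$ be the largest $\kappa$ with $\sum_iw_i(\hat v_i(\kappa)-\hat J_{it})\le3\eta$.
   - Multiply each $w_i$ by $\exp(\eta(\hat v_i(\kappa_t)-\hat J_{it}))$ and renormalize.
4. Return the uniform mixture $\mu$ of $\pi_1,\dots,\pi_T$.

Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 5.3** (All mixed policies). *Take any MOMDP with $|\mathcal A|^{|\mathcal S|}\ge C_0\epsilon^{-3}$. Let the reference be uniform on the simplex of all mixtures of deterministic stationary policies. With probability $0.99$, Algorithm 1 is max-quantile fair up to $\epsilon$. It uses $n+O(\epsilon^{-2}\log n)$ calls to an oracle of accuracy $\Theta(\epsilon)$, and $n\cdot\mathrm{poly}(1/\epsilon,\log n)$ rollouts from the start distribution.*

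**Theorem 5.4** (The full occupancy polytope). *Take a tree MOMDP with $A\ge C_0(H/\epsilon)^3$. Let the reference be uniform on $\mathcal O$. With probability $0.99$, Algorithm 1 is max-quantile fair up to $\epsilon$. It uses $n+O(\epsilon^{-2}\log n)$ calls to an oracle of accuracy $\mathrm{poly}(\epsilon)$. The number of simulator calls and other operations is*
$$n\cdot\mathrm{poly}(\log n,\log N)\cdot(H/\epsilon)^{\mathrm{poly}(1/\epsilon)}.$$
*For $H=1$, the last factor is $\mathrm{poly}(1/\epsilon)$.*

The proofs are in Appendix C. Here $\log N$ is at most the length of an episode in bits.

The guarantee also has a purely ordinal form. Suppose that $M_i-F_i^{-1}(q^*)\ge\Delta\ge2\epsilon$ for all $i$, and write $q^*=1-e^{-\kappa^*N}$. Mixing with an optimal policy shows that $M_i-v_i(\kappa+a)\le e^{-a}(M_i-v_i(\kappa))$. For $a=6\epsilon/\Delta<\kappa^*$, this gives $v_i(\kappa^*-a)\le v_i(\kappa^*)-3\epsilon$. By Theorem 4.2, $\mu$ is therefore exactly $q$-quantile fair for $q=1-e^{-(\kappa^*-a)N}$, provided that $q\ge1/e$.

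## 6 A Lower Bound When Paths Merge

Here we allow much stronger queries. For any reward function, a query returns an exact optimal policy, its $Q$-function and its occupancy measure. A query may instead return the last two objects for any given policy, or a row of the transition table.

**Theorem 6.1.** *For every large $m$ there is a family of two-step MOMDPs with two agents, known rewards, $3m$ states and $\mathrm{poly}(m)$ actions, with the following property. Let the reference be uniform on $\mathcal O$. Suppose an algorithm finds, with probability $1/2$ on each member, a mixed policy satisfying*
$$J_i(\mu)\ge F_i^{-1}(1/e)-10^{-3}\qquad(i=1,2).$$
*Then it makes $\Omega(m)$ queries. There is also a family with two actions per state that requires $\Omega(|\mathcal S|^{1/15})$ queries.*

The proof is in Appendix D. The first bound is tight, since $Q$-functions for the indicators of individual states reveal the whole transition table in $O(m)$ queries.

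## 7 Discussion and Future Work

The rarity of good policies does not prevent oracle-efficient quantile fairness. In the settings of Theorem 1.1, one optimization per agent, together with simulation, determines even the most extreme quantiles.

Several limitations remain. The multi-round exponent in Theorem 5.2 is very large, and we do not know whether a fully polynomial bound holds. Theorem 5.4 requires a wide final decision and readable chance probabilities, although Theorem 5.3 requires neither. Finally, we take the agents' reward functions as given.

## A Proof of Theorem 4.2

Let $\Lambda_h(\lambda)=\log\mathbb E\,e^{\lambda J_h}$ under the uniform distribution on $\mathcal O_h$. Put $V_h(\tau)=\Lambda_h(\lambda)/\lambda$ at $\lambda=N_h/\tau$. By Jensen's inequality, $V_h$ is nonincreasing in $\tau$. We first compare $V$ with $W$, and then recover the quantiles from $V$.

**Lemma A.1.** *For any non-leaf $h$ and any rewards in $[0,1]$,*
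$$|V_h(\tau)-W_h(\tau)|\le\frac{1+\tau(2+\log A)}A.$$

*Proof.* Drop the subscript and use the coordinates $x=P_\pi/P_0$ on leaves. The polytope becomes $\{x\ge0:Bx=B\mathbf 1\}$, where $B$ has $c$ orthonormal rows. There is one normalization constraint, and a chance node with $k$ children contributes $k-1$ more. So $c$ is at most the number of last decision nodes, which is at most $N/A$. Also $\sum_jx_j=N$ on the polytope, because $x$ is a product of ratios $\pi/\pi_0$ and $u$ follows $\pi_0$ at decision nodes.

Let $y>0$ maximize $\lambda J(x)+\sum_j\log x_j$. The maximum is $\lambda W(\tau)$. Stationarity gives, for every feasible $x$,
$$\lambda J(x)+\sum_jx_j/y_j=\lambda J(y)+N.\tag{3}$$
Let $Y=\operatorname{diag}(y)$, and let $E$ have independent $\mathrm{Exp}(1)$ coordinates. Write $f_y$ for the density of $BYE$ at its mean $B\mathbf 1$. Then (3) gives
$$\int_{\mathcal O}e^{\lambda J(x)}dx=e^{\lambda W(\tau)+N}f_y.$$
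The case $\lambda=0$ gives $\operatorname{vol}\mathcal O=e^Nf_{\mathbf 1}$. Hence $\Lambda(\lambda)-\lambda W(\tau)=\log(f_y/f_{\mathbf 1})$.

Put $\Sigma=BY^2B^\top$. Then $\sqrt{\det\Sigma}\,f_y$ is the density, at its mean, of a $c$-dimensional orthogonal projection of $E$. Every such marginal of a product of densities bounded by one is at most $2^{c/2}$ (Livshyts et al., 2015, Theorem 1.1). The marginal is log-concave with identity covariance. By Jensen's inequality and the Gaussian entropy bound, its value at the mean is at least $(2\pi e)^{-c/2}$. Both bounds also apply to $f_{\mathbf 1}$.

By Cauchy–Binet, $\det\Sigma$ is a convex combination of the products $\prod_{j\in I}y_j^2$ with $|I|=c$. We have $\sum y_j=N$, and (3) at $x=\mathbf 1$ gives $\sum1/y_j\le N+\lambda$. The AM–GM inequality now yields $|\tfrac12\log\det\Sigma|\le c\log((N+\lambda)/c)$. Therefore
$$|\Lambda(\lambda)-\lambda W(\tau)|\le c\Big(2+\log\frac{N+\lambda}c\Big).$$
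The right side increases with $c\le N$. Substitute $c=N/A$ and divide by $\lambda$. ∎

This bound deteriorates for large $\tau$. The tree structure removes that dependence. Put $K=\sqrt A$, $\eta_0=(4+\log A)/\sqrt A$ and $\eta=2H\eta_0$.

**Lemma A.2.** *For every $\tau>0$, $|V(\tau)-W(\tau)|\le\eta$.*

*Proof.* We induct upward, adding at most $2\eta_0$ to the error at each decision level.

At a chance node the polytope is a product. Both $V$ and $W$ therefore satisfy the recursion
$$V_h(\tau)=\sum_{h'}p(h'\mid h)\,V_{h'}\Big(\frac{\tau N_{h'}}{N_h\,p(h'\mid h)}\Big),$$
and the error does not grow.

At a decision node, Lemma A.1 handles $\tau\le K$, so let $\tau>K$. Lemma A.1 and Lemma 4.3, with the leaves as the cut, show that for any rewards in $[0,1]$,
$$V_h(K)\le J_h(\pi_0)+\frac{3+\log A}{\sqrt A}+\frac1{8K}.\tag{4}$$
At a last decision node, $\pi_0$ is the centroid. So both $V_h(\tau)$ and $W_h(\tau)$ lie in $[J_h(\pi_0),J_h(\pi_0)+\eta_0]$.

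At an earlier decision node, write a uniform point of $\mathcal O_h$ as $\sum_{h'}\xi_{h'}P_{h'}$ with $P_{h'}\in\mathcal O_{h'}$. The Jacobian depends only on $\xi$, so the $P_{h'}$ are uniform, mutually independent, and independent of $\xi$. Thus
$$\Lambda_h(\lambda)=\log\mathbb E\exp\sum_{h'}\Lambda_{h'}(\lambda\xi_{h'}).$$
Each $\Lambda_{h'}$ is nondecreasing and 1-Lipschitz. With $\Delta=\max_S(\xi(S)-\pi_0(S\mid h))$, taken over sets $S$ of children, it follows that
$$\Big|V_h(\tau)-\sum_{h'}\pi_0(h'\mid h)V_{h'}(\tau)\Big|\le\lambda^{-1}\log\mathbb E\,e^{\lambda\Delta}.$$
The right side only grows if we raise $\lambda$ to $N_h/K$. There are at most $2^{N_h/A}$ sets $S$, and $\xi(S)$ is the return for the indicator of the leaves below $S$. Bound the maximum of the exponentials by their sum, which costs $(K/A)\log2$, and apply (4) to each term. The result is at most $\eta_0$. By Lemma 4.3, $W_h$ satisfies the same recursion up to $1/(8K)\le\eta_0$. ∎

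*Proof of Theorem 4.2.* Let $\psi(L)=F^{-1}(1-e^{-L})$. The law of $J$ is log-concave, so $\psi$ is concave and nondecreasing with values in $[0,1]$. Moreover, $J$ has the law of $\psi(E)$ for $E\sim\mathrm{Exp}(1)$. Define
$$\bar\psi(L)=\inf_{\lambda>0}\frac{\Lambda(\lambda)+L}\lambda.$$
Lemma A.2 gives $|\bar\psi(\kappa N)-v(\kappa)|\le\eta$, and Markov's inequality gives $\psi\le\bar\psi$.

For the converse, let $s$ be the right derivative of $\psi$ at $L$. Concavity gives $sL\le1$ and $\psi(E)\le\psi(L)+s(E-L)$. If $s=0$, then $\bar\psi(L)\le\psi(L)$. Otherwise, the choice $\lambda=(1-\eta)/s$ gives
$$\bar\psi(L)\le\psi(L)+\frac{\eta+s\log(1/\eta)}{1-\eta}.$$

It remains to bound $s$. Take $\lambda=\sqrt A$ and $\tau=N/\lambda$. Every non-leaf node then has $\tau_h\ge\sqrt A$. Lemmas 4.3 and A.2 give $\Lambda(\lambda)/\lambda\le J(\pi_0)+2\eta$, and likewise for the reward $1-R$. By Markov's inequality,
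$$\Pr\big[|J-J(\pi_0)|>3\eta\big]\le2e^{-\eta\sqrt A}<0.1.$$
So $\psi(1/5)$ and $\psi(2/5)$ differ by at most $6\eta$. Our hypothesis implies $L=\kappa N>2/5$, and hence $s\le30\eta$. The total error is $O(H\log^2A/\sqrt A)$, which is at most $\epsilon$ for large $C_0$. ∎

## B Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* Let $r$ be the reward of a uniform child. If $\tau\le\delta^2$, return $\hat M$, using (1). If $\tau\ge1/\delta$, estimate $\mathbb Er$, using Lemma 4.3. Otherwise, for $z>M$ define
$$f(z)=z-\tau+\tau\,\mathbb E\log\frac\tau{z-r}.$$
Maximizing $x(r-z)+\tau\log x$ pointwise shows that $W_h(\tau)\le f(z)$. Equality holds at the point $z\in(M,M+\tau]$ where $\mathbb E[\tau/(z-r)]=1$. Since $f'\le1$, the minimum over $z=\hat M+j\delta$, $2\le j\le\tau/\delta+3$, is within $3\delta$ of $W_h(\tau)$. On this grid, the integrand is bounded by $\mathrm{poly}(1/\delta)$ and is $\delta^{-2}$-Lipschitz in $r\in[0,\hat M+\delta]$. Sample children, estimate their rewards to within $\delta^3$, clip to this interval, and average. ∎

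For $H=1$ we have $W(\tau)=\mathbb E_{h\sim P_0}W_h(\tau_h)$ over the children of the root. Rollouts of the given policy estimate $M_h$, so Lemma 5.1 proves this case of Theorem 5.2.

For general $H$, run $\pi_0$ until the first node with $\tau_h\le1/\epsilon$, or until a leaf. By Lemma 4.3, it suffices to average estimates of $W_h(\tau_h)$ over $\epsilon^{-2}$ such nodes. We therefore work in a subtree of depth $d\le2H$ with $\tau\le1/\epsilon$. Assume $\epsilon\le1/2$, and put $\delta=\epsilon^2$ and $C=\delta^{-2}$.

**Change of measure.** Expectations below are under $Q=(P_0+\tau u)/(1+\tau)$. Put $\alpha_h=1/(1+\tau_h)$. To sample $Q$ from $h$, follow $P_0$ with probability $\alpha_h$, and follow $u$ otherwise. On leaves set $\rho=\alpha R$ and $\beta=1-\alpha$, both in $[0,1]$. Writing $x=P_\pi/P_0$, our target is
$$U:=\frac{W(\tau)}{1+\tau}=\max_\pi\mathbb E[x\rho+\beta\log x],$$
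which we must estimate to within $O(\delta)$.

Let $\mathbb E_t$ condition on the node $h_t$ at depth $t$. Write $Z_t=\mathbb E_tZ$ and $x_t=\mathbb E_tx$. The martingale $x_t$ changes only on decision steps. Let $\mathcal N\subseteq L^2(Q)$ be the subspace of those $Z$ for which $Z_t$ changes only on chance steps. Then
$$\mathbb E_t[xZ]=x_tZ_t\qquad(Z\in\mathcal N).$$
Put $m_t=\alpha_{h_t}M_{h_t}$. We have $\mathbb E_t[x\rho]\le x_tm_t$, with equality for an optimal continuation. On decision steps, $m_{t+1}\le m_t$.

Define $\Phi(Z)=\mathbb E\,\phi_\ell(Z_0,\dots,Z_d)$, where
$$\phi_\ell(z)=z_d+\max_{\delta\le\xi\le C}\{\xi(\rho-z_d)+\beta\log\xi\}+2C\max_t(m_t-z_t)_+.$$

**Lemma B.1.** *Every $Z\in\mathcal N$ has $\Phi(Z)\ge U-O(\delta)$. Some $Z^*\in\mathcal N$ has $\|Z^*\|_2^2\le2C^2$ and $\Phi(Z^*)\le U+O(\delta)$.*

*Proof.* Let $x>0$ attain $U$.

For the first claim, let $\sigma_1$ be the first $t$ with $x_t>C$, and put $a_t=\mathbb E_t[x_{t+1}\mathbf 1\{\sigma_1=t+1\}]$. Then $\mathbb E\sum_ta_t\le1$. Let $\sigma_2$ be the first $t$ with $\sum_{s<t}a_s>C$. These times are infinite if the events never occur. Put $\sigma=\min(\sigma_1,\sigma_2)$. Doob's and Markov's inequalities give $Q(\sigma<\infty)\le2/C$.

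Let $b_t=\mathbb E_t[x_{t+1}\mathbf 1\{\sigma=t+1\}]$. This equals $a_t$ if $t+1<\sigma_2$, is at most $C$ if $t+1=\sigma_2$, and vanishes afterwards. So $\sum_tb_t\le2C$ on every path. Stopping occurs only at the end of a decision step, and therefore
$$\mathbb E[x(\rho-Z);\sigma<\infty]\le\sum_t\mathbb E[b_t(m_t-Z_t)]\le2C\,\mathbb E\max_t(m_t-Z_t)_+.$$
Choose $\xi=(1-\delta)x\mathbf 1\{\sigma=\infty\}+\delta$ in $\phi_\ell$. Since $\mathbb E[xZ]=\mathbb EZ$, we obtain
$$\Phi(Z)\ge\mathbb E[x\rho+\beta\log\xi]-\delta.$$
The first claim follows, because Cauchy–Schwarz gives
$$\mathbb E[\beta\log(x/\xi)]\le2\delta+\mathbb E[\sqrt x+\log(1/\delta);\sigma<\infty]=O(\delta).$$

For the second claim, put $Z^\circ=\rho+\beta/x$. By stationarity, $\mathbb E[x'Z^\circ]$ is the same for all policies $x'$. Changing $\pi_0$ at a single node then shows that $Z^\circ\in\mathcal N$. Hence $Z_0^\circ=\mathbb E[x\rho+\beta]\le2$. Using $Z^\circ\ge\rho$ with an optimal continuation gives $Z_t^\circ\ge m_t$.

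The process $Y_t=\min(Z_t^\circ,C)$ is a supermartingale that is constant on decision steps. Let $Z^*_t$ be the martingale in its Doob decomposition. Then $Z^*\in\mathcal N$, $Z_0^*=Z_0^\circ$, and $Z_t^*\ge Y_t\ge m_t$, so the last term of $\phi_\ell$ vanishes. Since $C-Y_t$ is a nonnegative submartingale,
$$\operatorname{Var}(Y_{t+1}\mid h_t)\le\mathbb E_t(C-Y_{t+1})^2-(C-Y_t)^2.$$
Summing gives $\|Z^*\|_2^2\le4+C^2\le2C^2$.

Where $Z^\circ\le C$, we have $Z^*\ge Z^\circ$, so the maximum over $\xi$ is at most $\beta\log x-\beta$. Elsewhere $Z^*\ge C$, and that maximum is at most zero. Consequently,
$$\Phi(Z^*)-U\le\mathbb E[\beta-\beta\log x;Z^\circ>C]\le\mathbb E[2+\sqrt{Z^\circ};Z^\circ>C]=O(\delta).$$
The second inequality uses $1/x\le Z^\circ/\beta$. The last step uses $Q(Z^\circ>C)\le2/C$ and Cauchy–Schwarz. ∎

**Minimizing the dual.** Each $\phi_\ell$ is convex in $z$, and is $4C$-Lipschitz in $z$ and in $m$ for the sup norm. Suppose $g$ assigns to each leaf a vector with $\|g(\ell)\|_1\le4C$. Define
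$$Sg=\Pi\sum_t\mathbb E_tg_t,\qquad\Pi=\mathbb E_0+\sum_{s\text{ chance step}}(\mathbb E_{s+1}-\mathbb E_s).$$
Here $\Pi$ is the orthogonal projection onto $\mathcal N$. For $Z\in\mathcal N$, Doob's $L^2$ inequality gives
$$\langle Sg,Z\rangle=\mathbb E\sum_tg_tZ_t\le8C\|Z\|_2.$$
Thus $\|Sg\|_2\le8C$.

Let $T=\lceil\delta^{-10}\rceil$, $Z^1=0$ and $Z^{k+1}=Z^k-T^{-1/2}Sg^k$. The vector $g^k(\ell)$ is defined as follows.

- Each $Z^k_t(\ell)$ is $T^{-1/2}$ times a signed sum of $O(kH^2)$ conditional means of coordinates of $g^1,\dots,g^{k-1}$. Estimate these means by sampling continuations from ancestors of $\ell$.
- Estimate each $m_t$ by rollouts of the given policy, which we take to be $\delta^3$-optimal.
- Let $g^k(\ell)$ be a subgradient of the estimated function $\phi_\ell$ at the estimated point.

With $\mathrm{poly}(H/\delta)$ samples, both estimates have expected sup-norm error $O(\delta/C)$. Use independent randomness for each pair $(k,\ell)$, and cache the results. This defines $g^k$ on all leaves, although we evaluate it only on demand. In particular, each $Z^k$ lies exactly in $\mathcal N$.

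Telescoping $\|Z^k-Z^*\|_2^2$ gives
$$\frac1T\sum_k\langle Sg^k,Z^k-Z^*\rangle\le\frac{33C^2}{\sqrt T}=O(\delta).$$
By convexity and the Lipschitz bounds, $\Phi(Z^k)-\Phi(Z^*)$ is at most the $k$-th summand plus an error of expectation $O(\delta)$. So the average of the $\Phi(Z^k)$ has expectation at most $U+O(\delta)$. By Lemma B.1 it is always at least $U-O(\delta)$. Its expected distance from $U$ is therefore $O(\delta)$.

Estimate this average using fresh leaves from $Q$. All summands are bounded by $\mathrm{poly}(H/\delta)$. The recursion has depth $T$ and branching $\mathrm{poly}(H/\delta)$, which proves Theorem 5.2. ∎

## C Proofs of Theorems 5.3 and 5.4

*Proof of Theorem 5.4.* The grid has $O(\delta^{-1}\log(\Gamma/\delta))$ points. Taking medians of independent repetitions makes all estimates in the algorithm accurate with probability $0.99$. Assume that they are.

We claim that $|\hat v-v|=O(\delta)$ uniformly. Every term of (2) is at least $v(\kappa)-O(\delta)$. Conversely, fix $\tau>0$. We find a term that is at most $W(\tau)+\tau\kappa+O(\delta)$. If $\tau<\delta^2$, use $\hat M$ and (1). Otherwise round $\tau$ down to $\tau'\in\mathcal G$.

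- If $\tau\le(1+\delta)\tau'$, then $W(\tau')\le W(\tau)+\delta$, because the optimizer at $\tau'$ satisfies $\tau'D\le1$.
- Otherwise $\tau'$ is the last grid point. Lemma 4.3 then gives $W(\tau')\le J(\pi_0)+\delta\le W(\tau)+\delta$.

This proves the claim.

Write $q^*=1-e^{-\kappa^*N}$. Theorem 4.2 and the choice of constants give $|\hat v_i(\kappa^*)-F_i^{-1}(q^*)|\le\eta$. This also holds when $q^*=1$, since $\hat v_i(\infty)=\hat M_i$. A $q^*$-quantile fair policy exists, so in every round
$$\sum_iw_i\hat v_i(\kappa^*)\le\max_\pi\sum_iw_iJ_i(\pi)+\eta\le\sum_iw_i\hat J_{it}+3\eta.$$
Hence $\kappa_t\ge\kappa^*$. The multiplicative weights bound for gains in $[-1,1]$ gives, for every $i$,
$$\frac1T\sum_t\big(\hat v_i(\kappa_t)-\hat J_{it}\big)\le3\eta+\eta+\frac{\log n}{\eta T}\le5\eta.$$
Therefore $J_i(\mu)\ge\hat v_i(\kappa^*)-6\eta\ge F_i^{-1}(q^*)-\epsilon$. There are $n+T$ oracle calls, and Theorem 5.2 bounds the remaining cost. ∎

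*Proof of Theorem 5.3.* Form a one-round tree with a single decision node. Its $N=|\mathcal A|^{|\mathcal S|}$ leaves are the deterministic policies, with rewards $J_i(\pi)$. Its occupancy polytope is the simplex in the theorem, and its attainable return vectors are those of the MOMDP. Here $A=N$ and $\Gamma=1$.

To sample a leaf, assign a uniform action to each state when it is first visited, and remember the assignment across rollouts. Lemma 5.1 then applies, with $M_i$ estimated from the oracle's policy. The preceding proof goes through unchanged and never uses the value of $N$. ∎

## D Proof of Theorem 6.1

Let $G$ be an $m\times(m+1)$ standard Gaussian matrix, with columns indexed by $0,\dots,m$. Let $z$ span its kernel.

**Lemma D.1.** *There is a constant $c>0$ such that, for large $m$, no algorithm using $cm$ adaptive products with $G$ or $G^\top$ estimates $z_1/z_0$ to within $0.05$ with probability above $0.15$.*

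*Proof.* We reveal extra information so as to maintain the following invariant after $t$ queries. Put $k=m-t$. Given the transcript, $G=G_0+UXV^\top$, where $G_0,U,V$ are known and $X$ is a $k\times(k+1)$ standard Gaussian matrix. Moreover, $(z_0,z_1)$ is proportional to $L\xi$, where $\xi$ spans $\ker X$ and $L$ is known. Put $\Sigma=LL^\top$, which is initially $I_2$. Each query to $G$ reduces to one query to $X$. We replace a redundant query by an arbitrary one.

For a right query, rotate coordinates so that it asks for $Xe_1$ and the answer is $\chi e_1$. Reveal the first row $(\chi,g^\top)$ as well. Here $\chi^2\sim\chi_k^2$ and $g\sim N(0,I_k)$ are independent, and the remaining block is a fresh Gaussian matrix. Write $L=(l,\bar L)$. Eliminating $\xi_1$ gives $L'=\bar L-lg^\top/\chi$, so
$$\Sigma'-\Sigma=\Big(\frac{\|g\|^2}{\chi^2}-1\Big)ll^\top-\frac{\bar Lgl^\top+lg^\top\bar L^\top}\chi.$$

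For a left query, rotate so that it reveals the first row, whose direction $\theta$ is uniform. Reveal $X\theta$ as well. The other rows, restricted to $\theta^\perp$, form a fresh Gaussian matrix with the same kernel. Thus $\Sigma'=\Sigma-L\theta\theta^\top L^\top$.

The variable $\|g\|^2/\chi^2-1$ has mean and second moment $O(1/k)$. Also $\mathbb E\chi^{-2}=1/(k-2)$ and $\mathbb E\theta\theta^\top=I/(k+1)$. So in both cases, conditionally on the past and in Frobenius norm,
$$\|\mathbb E(\Sigma'-\Sigma)\|=O(\|\Sigma\|/k),\qquad\mathbb E\|\Sigma'-\Sigma\|^2=O(\|\Sigma\|^2/k).$$
Hence $a_t=\mathbb E\|\Sigma_t-I\|^2$ satisfies $a_{t+1}\le a_t+O(1+a_t)/m$ for $t\le m/2$. For small $c$, Markov's inequality shows that the final eigenvalues lie in $[1/2,3/2]$ with probability $0.95$.

Given the transcript, $\xi$ has uniform direction. So $z_1/z_0$ is Cauchy with scale $\sqrt{\det\Sigma}/\Sigma_{00}$. On the event above, this scale is at least $1/3$ and the density is below one. Any estimate therefore succeeds with probability at most $0.1+0.05$. ∎

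**The MOMDP.** The first layer has states $s_1,\dots,s_m$, each with actions $a=\pm1$. Their start probabilities are $\rho_1=1/2$ and $\rho_j=1/(2m-2)$ for $j>1$. Agent 1 earns one for action $+1$ at $s_1$, and agent 2 earns one for action $-1$ there. All other rewards are zero.

The second layer has states $(k,\pm)$ for $k\in[m]$, each with $w+1$ actions, where $w=m^{14}$. Put $b_1=10$ and $b_j=m$ for $j>1$. Action $a$ at $s_j$ leads to $(k,\pm)$ with probability
$$\frac{1\pm m^{-4}(G_{k0}+ab_jG_{kj}/\rho_j)}{2m}.$$

Let $x_j^*=z_j/(b_jz_0)$. Call $G$ *good* if its entries have absolute value at most $m$, its last $m$ columns have least singular value at least $1/m$, and $\|x^*\|_\infty\le1/2$. The singular value condition fails with probability $O(m^{-1/2})$ (Edelman, 1988). Since $z$ has uniform direction, $|x_1^*|\le1/2$ has probability $\frac2\pi\arctan5>0.87$. The remaining conditions hold with probability $1-o(1)$. Our family consists of the good matrices, for which the transition probabilities are valid.

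**Concentration of volume.** Let $x_j\in[-1,1]$ be the mean action at $s_j$. Then $J_1=(1+x_1)/4$ and $J_2=(1-x_1)/4$. State $(k,\pm)$ has occupancy $(1\pm y_k)/(2m)$, where
$$y_k=m^{-4}\sum_{j=1}^mG_{kj}b_j(x_j-x_j^*).$$
The fiber of $\mathcal O$ over $x$ is a product of $2m$ simplices of dimension $w$. So the marginal density of $x$ is proportional to $\prod_k(1-y_k^2)^w$.

Since $\|y\|\ge m^{-5}\|x-x^*\|$, this product is at most $e^{-m^2}$ when $|x_1-x_1^*|>1/m$. On the cube of side $1/w$ centered at $x^*$, we have $|y_k|\le1/(mw)$, and the product is at least $1/2$. Therefore
$$\Pr\big[|x_1-x_1^*|>1/m\big]\le2(2w)^me^{-m^2}=o(1).$$
A policy meeting both guarantees in the theorem must then have $|x_1-x_1^*|\le0.004+1/m$. For large $m$, the number $10x_1$ estimates $z_1/z_0$ to within $0.05$.

**Simulating the queries.** For any queried reward, the second-layer values do not depend on $G$. One product with $G^\top$ gives all first-layer $Q$-values, and hence an optimal policy. One product with $G$ gives an occupancy measure or a transition row. An algorithm with at most $cm/2$ queries would thus estimate $z_1/z_0$ with probability at least $0.43$, using $cm$ products. This contradicts Lemma D.1.

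Finally, replace each second-layer state by $w$ equally likely copies with two actions each. The density of $x$ and the simulation are unchanged, and now $|\mathcal S|=\Theta(m^{15})$. ∎
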